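# Making Dynamic Vickrey Auctions Dominance Solvable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sincere bidding is an ex post equilibrium of an ascending Vickrey auction, but it need not be the only equilibrium. We show how to remove the others when buyers are risk neutral, with private, quasi-linear, bounded integer valuations, and the auctioneer can commit to a secret lottery. Any finite auction based on demand or value reports, in which sincere bidding is an ex post equilibrium, can be amended so that only sincere bidding survives iterated elimination of strictly dominated strategies. The amendment changes the sincere outcome with arbitrarily small probability and adds at most two bits to each buyer's worst-case communication. On any domain containing the zero valuation, the Vickrey outcome can be implemented in the same sense with polynomial overhead over the communication that obedient buyers need to find an efficient assignment. If only expected communication is counted, two steps of elimination suffice. Dominant strategies, with the same instruments, require exponential communication under gross substitutes.

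*JEL Classification Numbers:* C72, D44, D82.

*Keywords:* multi-object auctions, ex post equilibrium, iterated dominance, virtual implementation, communication.

## 1 Introduction

A buyer in an English clock auction for one item need not guess how his rivals will bid. Under private values he can do no better than stay until the price reaches his value. Ascending auctions for several items generally offer a weaker guarantee. Sincere bidding is an ex post equilibrium: it is optimal for each buyer *provided that the others are sincere too*. See Demange, Gale, and Sotomayor (1986), Ausubel (2004, 2006), de Vries, Schummer, and Vohra (2007), and Mishra and Parkes (2007).

Bikhchandani and Ostroy (2002) sought the principles by which Vickrey payments can be reached through decentralized bidding. They observed that insincere equilibria may exist, and conjectured that ex post equilibria are sincere when the domain of valuations is large. Section 2 shows that a large domain is not enough under their auction rules. Related difficulties arise elsewhere. Levin and Skrzypacz (2016) find a range of inefficient ex post equilibria in the combinatorial clock auction. Lahaie and Lubin (2025) stress that a buyer has little reason to take care over bids that serve only to compute his rivals' payments.

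One remedy is to abandon decentralization. A sealed bid Vickrey auction can be perturbed so that truth is strictly dominant (Bergemann and Morris 2009; Escudé and Sinander 2020). But each buyer must then report his whole valuation, which has exponentially many entries. Dominant strategies are known to be expensive in this respect. They can require exponentially more communication than ex post equilibrium (Rubinstein et al. 2021), even under gross substitutes (Dobzinski, Ron, and Vondrák 2022; Qiu 2026).

There are also uniqueness results for particular formats. Ausubel (2004) obtains sincere bidding by iterated weak dominance, with identical objects, diminishing marginal utility, an activity rule, and full-support beliefs. Mackenzie and Zhou (2022) give conditions for full implementation by menu mechanisms.

We give a general result that preserves the informational economy of the auction. It assumes risk-neutral buyers with bounded integer private values, and an auctioneer who can commit to a secret lottery. Take any finite auction built from demand or value reports in which sincere bidding is an ex post equilibrium. A short closing stage makes sincere bidding the only bidding that survives iterated strict dominance. It is then the bidding in every Bayesian equilibrium, whatever the buyers believe about one another's values. The original outcome is retained with probability $1-\varepsilon$, for any chosen $\varepsilon>0$. Using supporting prices, we extend the method to any deterministic procedure for finding an efficient assignment on a domain containing the zero valuation.

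The closing stage lets each buyer retract his bids. A retraction leaves his own trade in place and cancels *everyone else's*. A tiny incentive therefore induces him to retract exactly when he has been insincere. Now consider a buyer who contemplates his first insincere bid, and suppose that nobody will begin to be insincere later. If a rival has already been insincere, the buyer's trade will be cancelled whatever he does. If no rival has, ex post equilibrium applies. In neither case can he gain, so a tiny incentive settles this choice too. The argument then moves back one round.

Several ingredients are familiar. Small lotteries and an induction on the first lie come from Abreu and Matsushima (1992) and Glazer and Perry (1996), whose agents have complete information and report entire states. Segal (2010) economizes on communication in Nash implementation, also under complete information. Elicitation by a random offer is due to Becker, DeGroot, and Marschak (1964). Mezzetti (2004) uses a final report that affects only other agents, and Rahman (2012) uses tests that an agent cannot distinguish from real tasks. What is new is the cancellation rule and the resulting bound on communication when each buyer knows only his own valuation.

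Section 2 gives an example. Section 3 sets out the model and the price certificates we use. The main theorem is in Section 4, together with results on open bidding and on the depth of reasoning required. Section 5 concludes. Proofs are in the appendix.

## 2 An example

Two identical units are offered to two buyers with diminishing marginal utility. No package is worth more than $H$. A clock runs through the prices $0,1,\dots,H+1$ and stops when total demand is at most two. Demands must be zero at the last price.

A buyer is allocated a unit, at the current price, when his rival's demand leaves that unit free. As in Bikhchandani and Ostroy (2002), a buyer may raise his demand, and doing so undoes the allocations that relied on his earlier demand.

Suppose each buyer, whatever his values, bids as follows.

| Price | $0$ | $1,\dots,H$ | $H+1$ |
|---|---|---|---|
| Demand | 1 | 2 | 0 |

The clock stops at once, and each buyer gets one unit for nothing. A buyer who demands two units at price zero sets the clock in motion. His rival's demand then rises, and anything he wins costs $H+1$ per unit. Demanding nothing is no better. This is therefore an ex post equilibrium on the entire domain, for every $H$. With marginal utilities $(5,5)$ and $(1,1)$, it yields a surplus of 6 rather than 10.

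The difficulty is not confined to extravagant threats. Suppose it is commonly believed that every marginal utility is 4 or 5. Let each buyer demand one unit at price zero and bid *sincerely* if the clock moves. Conforming yields at least 4, while demanding two units yields at most 2. A small reward for sincere bids cannot close this gap.

Now suppose that an insincere buyer will later retract, cancelling his rival's trade. A buyer who expects his rival to shade his demand then expects nothing from the auction, however he bids. The gap has vanished, and a small reward is enough.

## 3 Auctions and price certificates

The buyers are $b=1,\dots,B$. There is a finite set $\mathcal P$ of packages, containing the empty package $0$, and a set of feasible assignments $Z=(z_1,\dots,z_B)$. Any package can be given to any one buyer, and an assignment remains feasible when a buyer's package is replaced by $0$. This covers both identical and heterogeneous objects.

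Buyer $b$'s *type* is a function $u_b:\mathcal P\to\{0,\dots,H\}$ with $u_b(0)=0$, where $H\ge1$. It lies in a given set $D_b$, and every profile in $\prod_bD_b$ is possible. He knows his type and maximizes the expectation of $u_b(z_b)$ minus his payment. Let
$$V=\max_Z\sum_c u_c(z_c),\qquad V_{-b}=\max_Z\sum_{c\ne b}u_c(z_c).$$
A *Vickrey outcome* is an efficient assignment, with payments that leave each buyer his marginal product $V-V_{-b}$.

An *auction* is a finite tree with at least one round. At each nonterminal node the buyers simultaneously choose bids from finite sets, possibly singletons, and the bids are announced. Each leaf $\ell$ specifies an assignment and payments. Write $\pi_b(\ell\mid u_b)$ for buyer $b$'s payoff there. A choice among $n$ bids costs $\lceil\log_2n\rceil$ bits. The auction *uses $C$ bits* if the bids on every path cost at most $C$ in total.

A *protocol* is an auction together with a prescribed pure strategy for each type. No incentives are assumed. Let $A_b(\ell)$ be the set of types whose prescribed strategy makes $b$'s bids along the path to $\ell$. Then
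$$\text{prescribed play reaches }\ell\iff u_b\in A_b(\ell)\text{ for every }b.\tag{1}$$

### 3.1 Certified auctions

A *claim* is a triple $(z,z',c)$, with $z,z'\in\mathcal P$ and $c\in\{-H,\dots,H+1\}$. It is *true* for $u_b$ if
$$u_b(z)-u_b(z')\ge c.$$
Let $\mathcal K$ be the set of claims. Since utilities are bounded integers, any weak or strict preference between two priced packages is equivalent to a claim.

In a *price auction*, each bid stands for a set of claims. A bid is *sincere* if those claims are true. We require that each type have exactly one sincere bid at every node where his earlier bids were sincere.

A bid may thus report a demand set, the smallest quantity demanded, a demanded package under a fixed tie-breaking order, or the value of a package. Prices may be nonlinear and non-anonymous.

Consider any deterministic procedure of this kind that reaches a Vickrey outcome in finitely many rounds under sincere bidding. Disallow bid sequences that are sincere for no type. The result is a price auction, and sincere bidding is an ex post equilibrium because every deviation imitates another type. Thus the discrete versions of the ascending Vickrey auctions cited above are covered.

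**Definition.** A *certified auction* is an auction with a set of claims $K_b(\ell)$ for each buyer and leaf, satisfying (C1) and (C2) below. Type $u_b$ *fits* $\ell$ if all claims in $K_b(\ell)$ are true for it.

- **(C1)** Each type has a strategy that ends at a leaf he fits, whatever the others bid.
- **(C2)** If all types in $u$ fit $\ell$, and all types in $u_{-b}$ fit $\ell'$, then $\pi_b(\ell\mid u_b)\ge\pi_b(\ell'\mid u_b)$.

**Proposition 1.** *A price auction in which sincere bidding is an ex post equilibrium is certified, with $K_b(\ell)$ the set of claims made by $b$ on the path to $\ell$.*

Arbitrary protocols need not mention prices. Nevertheless, a protocol that finds an efficient assignment reveals supporting prices (Nisan and Segal 2006). Final reports of value then supply ex post incentives (Fadel and Segal 2009). The next proposition puts these known ideas in the form we need.

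**Proposition 2.** *Suppose each $D_b$ contains the zero function, and a protocol using $C$ bits always finds an efficient assignment. Then there is a certified auction with at most $C+1$ rounds, in which each buyer sends at most $B(C+\lceil\log_2(H+1)\rceil)$ bits. At any leaf that all buyers fit, its outcome is a Vickrey outcome.*

### 3.2 Iterated dominance

A *mechanism* is a finite extensive game form with perfect recall. It may include chance moves and private messages from the auctioneer. We identify strategies that differ only at information sets precluded by the buyer's own moves.

Begin with all pure strategies for each type. At each *step*, delete a strategy for type $u_b$ if some other strategy gives him a strictly higher expected payoff against every remaining profile of rival strategies, for every profile of rival types.

This procedure uses no prior. By induction on the steps, every ex post equilibrium uses only surviving strategies. So does every Bayesian equilibrium, pure or mixed, whatever the buyers' beliefs and signals about one another's types.

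## 4 A dominance solvable auction

Our main result is the following.

**Theorem 1.** *In the model of Section 3, fix $\varepsilon\in(0,1)$.*

*(1) Take a price auction with at most $T$ rounds in which sincere bidding is an ex post equilibrium. It can be amended so that every strategy surviving $T+1$ steps bids sincerely. Every surviving profile yields the original sincere outcome with probability at least $1-\varepsilon$. In every play, each buyer sends at most two bits more than his maximum in the original auction.*

*(2) Suppose each $D_b$ contains the zero function, and a protocol using $C$ bits always finds an efficient assignment. Then there is a mechanism in which every profile surviving $C+2$ steps yields a Vickrey outcome with probability at least $1-\varepsilon$. In every play, each buyer sends at most*
$$2B\bigl(C+\lceil\log_2(H+1)\rceil\bigr)+2$$
*bits.*

No substitutes condition is needed, and the bounds hold off the equilibrium path. Apart from the stage and the outcome, the auctioneer communicates only bids, one round number, and one claim. Total communication in part (2) is therefore polynomial in $B$, $C$, $\log H$, and $\log|\mathcal P|$.

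For gross substitutes over $m$ objects, there is an efficient protocol with $C$ polynomial in $B$, $m$, and $\log H$ (Nisan and Segal 2006). Part (2) then gives a mechanism with polynomial communication, all of whose equilibria yield the Vickrey outcome with probability at least $1-\varepsilon$.

The theorem fails at $\varepsilon=0$. Suppose one object is sold to at least two buyers with values in $\{0,\dots,H\}$, and an ex post equilibrium always yields the Vickrey outcome. Let buyer 1 always play as type $H$ and the others as type $0$. Each obtains his marginal product against the types imitated by his rivals, which is the most he can get. This is a second, inefficient, ex post equilibrium.

Both parts of Theorem 1 follow from one construction. Fix a certified auction with at most $T$ rounds that uses $\bar C$ bits.

A bid at a node is *safe* for $u_b$ if, having made it, he can ensure that he fits the final leaf, whatever the others bid in that round and later. He *lapses* when he makes a bid that is not safe. Two facts follow from (C1) and this definition:

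- A buyer who has not lapsed always has a safe bid.
- A buyer who never lapses fits the final leaf.

In a price auction, the first lapse is simply the first insincere bid.

Set
$$\beta=\frac{2^{-\bar C}}{2T|\mathcal K|}.$$

**The amended auction**

**Stage 0.** The auctioneer secretly decides whether the auction is *real*, with probability $1-\varepsilon$, or a *trial*, with probability $\varepsilon$.

**Stage 1.** The auction is run. In a trial, each buyer plays a separate copy, in which the announced rival bids are drawn independently and uniformly.

**Stage 2.** Each buyer privately says "confirm" or "retract."

**Stage 3 (real auction).** Buyer $b$ receives the package and makes the payment specified at the leaf if all *other* buyers confirmed. Otherwise he receives nothing and pays nothing.

**Stage 4 (trial).** One buyer $b$ is selected uniformly. The others receive nothing and pay nothing. A set $K$ of binding claims is determined as follows.

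- If $b$ retracted, he pays $\beta$, and $K=\emptyset$.
- If $b$ confirmed, one round of his path is drawn uniformly. His bid in that round is kept, and the auction is replayed from that round against fresh random rival bids. If the replay ends at $\ell'$, then $K=K_b(\ell')$.
- For a price auction the replay is omitted. A confirming buyer has $K=K_b(\ell)$, where $\ell$ is the leaf he reached in Stage 1.

Finally, a claim $(z,z',c)$ is drawn independently and uniformly from $\mathcal K$. The buyer chooses between
$$z\text{ with cash }\max\{-c,0\}\qquad\text{and}\qquad z'\text{ with cash }\max\{c,0\}.\tag{2}$$
If the claim belongs to $K$, he must take the first option.

The offer in (2) does not depend on his bids, so he cannot steer the auctioneer toward a profitable test. A binding claim costs him nothing if it is true, and at least 1 if it is false.

**Lemma 1.** *A strategy that survives the first step retracts, at every leaf it can reach, if and only if the buyer has lapsed.*

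**Lemma 2.** *For $k=0,\dots,T$, a strategy that survives $k+1$ steps never makes its first lapse after round $T-k$, whatever the others bid.*

Taking $k=T$, no survivor lapses or retracts. The real auction therefore ends at a leaf that all buyers fit, and its outcome is carried out. Each buyer sends his bids, one declaration, at most one replay, and at most one binary choice. Propositions 1 and 2 now give Theorem 1.

### 4.1 Open bidding

The secret trial gives every history positive probability, and so rules out empty threats. It can be dispensed with if buyers are sequentially rational.

In the *open version*, Stage 1 is always played among the actual buyers, and declarations are simultaneous. A public lottery then selects Stage 3 with probability $1-\varepsilon$ and Stage 4 with probability $\varepsilon$.

**Proposition 3.** *In every perfect Bayesian equilibrium of the open version, no buyer lapses or retracts on the equilibrium path. No restriction on beliefs off that path is needed.*

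### 4.2 Depth of reasoning

Theorem 1 uses one step of elimination for each round of bidding. This can be reduced if lengthy reports are tolerated with small probability. A *rule* assigns an outcome to each profile of types. It is *strategy-proof* if no buyer ever gains by reporting another type. Any selection of Vickrey outcomes is such a rule.

**Theorem 2.** *Suppose a protocol using $C$ bits computes a strategy-proof rule $f$. For every sufficiently small $\varepsilon>0$, there is a mechanism in which exactly one strategy of each type survives two steps. These strategies yield $f(u)$ with probability at least $1-\varepsilon$, and under them the buyers send at most $C+B+1$ bits in expectation.*

Here a retraction calls for sealed bids instead of cancelling trades. Buyers need only be rational and believe that their rivals are rational.

If one step left a unique strategy, that strategy would be dominant. The lower bounds cited in the introduction concern deterministic dominant strategy mechanisms, or lotteries over them. Our mechanisms instead use a secret lottery and evaluate payoffs in expectation. The next result shows that these instruments alone do not explain the saving.

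**Theorem 3.** *Let there be two buyers and $m$ objects, with $m$ a positive multiple of 4. Let the domain consist of the gross substitutes valuations with integer values at most $50m^2$. Consider any mechanism, with arbitrary payments, in which buyer 2's moves are binary.*

*Assign a strategy to every type. Suppose that each strategy assigned to buyer 1 is a best reply, in expectation, to every strategy of buyer 2. Suppose also that at every profile the assignment is efficient with probability at least $1-1/(250m)$. Then at some profile buyer 2 sends at least*
$$10^{-10}\,2^{m/2}/m^2$$
*bits in expectation.*

## 5 Concluding remarks

Ex post equilibrium is often adopted because dominant strategies are out of reach. Theorem 1 gives a stronger reason for adopting it. In the model studied here, a designer who has found a price auction with a sincere ex post equilibrium can make sincere bidding the only equilibrium bidding. The price adjustment rule need not change.

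The result has limits. The auctioneer must be trusted to run the lottery. The strict incentives can be exponentially small, so nothing is proved about approximate equilibria. A buyer who enjoyed harming his rivals could abuse the cancellation rule, and binding agreements among buyers are not considered. Part (2) of Theorem 1 bounds communication, not computation.

One question remains open. Theorem 1 has short messages in every play but many steps of elimination, while Theorem 2 has two steps but occasionally long messages. We do not know whether a bounded number of steps is compatible with polynomial worst-case communication under gross substitutes.

## 6 Appendix

**Proof of Proposition 1.** Sincere bidding gives (C1). If all types in $u$ fit $\ell$, then $\ell$ is the sincere leaf. If the types in $u_{-b}$ fit $\ell'$, then $b$ can reach $\ell'$ against sincere rivals. The ex post equilibrium inequality gives (C2). ∎

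**Proof of Proposition 2.** Delete rounds in which nobody has a choice, and run copies $k=0,1,\dots,B$ of the protocol in parallel. In copy $k\ge1$, the auctioneer supplies buyer $k$'s bids as prescribed for the zero type. Let copy $k$ end at leaf $\ell_k$ with assignment $Z^k$. In one further round, each buyer $b$ reports a number $r_b^k\in\{0,\dots,H\}$ for each $k\ne b$. The assignment is $Z^0$, and $b$ pays
$$\sum_{c\ne b}r_c^b-\sum_{c\ne b}r_c^0.$$
The bounds on rounds and bits are immediate.

For $k\ne b$, if $A_b(\ell_k)$ is empty, give $b$ the false claim $(0,0,1)$. Otherwise define prices
$$p_b^k(z)=\max_{w\in A_b(\ell_k)}\bigl[w(z)-w(z_b^k)\bigr],$$
and give him the claims
$$u_b(z_b^k)-u_b(z)\ge-p_b^k(z)\ \text{ for all }z,\qquad u_b(z_b^k)=r_b^k.$$
The equality is a pair of claims involving the empty package. A buyer who follows the protocol and reports his values makes all these claims true. This proves (C1).

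Fix $k$ and suppose all buyers $b\ne k$ fit the final leaf. For any feasible $Z$, choose $w_b\in A_b(\ell_k)$ attaining $p_b^k(z_b)$. By (1), $Z^k$ is efficient for these types, with the zero type in place of buyer $k$ when $k\ge1$. Hence
$$\sum_{b\ne k}\bigl[u_b(z_b)-u_b(z_b^k)\bigr]\le\sum_{b\ne k}p_b^k(z_b)=\sum_{b\ne k}\bigl[w_b(z_b)-w_b(z_b^k)\bigr]\le0.$$
Thus $\sum_{b\ne k}r_b^k=V_{-k}$ if $k\ge1$, and $Z^0$ is efficient if $k=0$.

Consequently, whenever $b$'s rivals fit the leaf, his payoff is
$$\sum_cu_c(z_c^0)-V_{-b}\le V-V_{-b},$$
with equality if he fits it too. This proves (C2) and the last assertion. ∎

**Proof of Lemma 1.** Fix $u_b$. Let $g$ be his expected payoff from an unrestricted, optimal choice in (2). The first option exceeds the second by $u_b(z)-u_b(z')-c$, which is an integer. Being bound by a true claim is therefore costless, and being bound by a false one costs at least 1.

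Suppose he is selected in a trial. If he retracted, his best payoff is $g-\beta$.

If he confirmed and has not lapsed, the bid kept in the replay is safe. He can ensure that every binding claim is true, and so obtain $g$.

If he confirmed and has lapsed, an unsafe bid is kept with probability at least $1/T$. For any continuation strategy, some sequence of rival bids then leads to a leaf he does not fit. That sequence is drawn with probability at least $2^{-\bar C}$. A false binding claim is then drawn with probability at least $1/|\mathcal K|$. His expected loss is at least $2\beta$.

For a price auction without replay, $K$ contains a false claim exactly when he has lapsed, and the same bounds hold. His best continuation payoffs are therefore
$$\begin{array}{c|cc}&\text{confirm}&\text{retract}\\\hline\text{no lapse}&g&g-\beta\\\text{lapse}&\le g-2\beta&g-\beta\end{array}\tag{3}$$

Suppose a strategy makes the wrong declaration at a leaf it can reach. Correct that declaration and continue optimally. His payoff in the real auction is unchanged, because his declaration affects neither his own trade nor the others' declarations. In a trial, he reaches that leaf and is selected with probability at least $2^{-\bar C}/B$. He then gains at least $\beta$. The original strategy is strictly dominated. ∎

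**Proof of Lemma 2.** The case $k=0$ is vacuous. Let $k\ge1$ and $t=T-k+1$. Assume that survivors of $k$ steps make no first lapse after round $t$. These survivors also satisfy Lemma 1.

Let strategy $s$ of type $u_b$ make its first lapse at a node $h$ in round $t$ that it can reach. Define $s'$ to agree with $s$ except from $h$ onward. There it bids safely, confirms, and plays optimally in Stage 4.

Fix any rival types and any of their strategies that survive $k$ steps. Consider the real auction. If $h$ is not reached, $s$ and $s'$ give the same payoff. If it is reached, the rivals' bids through round $t$ are the same under $s$ and $s'$. There are two cases.

(i) Some rival lapses by round $t$. By Lemma 1 he retracts, however the auction continues. Buyer $b$ gets zero under both strategies.

(ii) No rival lapses by round $t$. By the induction hypothesis, none lapses later, under either $s$ or $s'$. The rivals fit both resulting leaves and confirm at both. Buyer $b$ fits the leaf reached under $s'$. By (C2), $s'$ is at least as good as $s$.

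In a trial, $h$ is reached with positive probability. If $b$ is then selected, (3) shows that $s'$ yields $g$ and $s$ yields at most $g-\beta$. Otherwise the two strategies give the same trial payoff.

Thus $s'$ is strictly better than $s$ against every remaining profile, and $s$ does not survive step $k+1$. ∎

**Proof of Proposition 3.** At any leaf, a buyer's declaration matters to him only in Stage 4, where (3) applies. Sequential rationality requires every type to retract exactly when he has lapsed.

Suppose that no type makes a first lapse at any node after round $t$. Take a node in round $t$ at which $u_b$ has not lapsed. For every profile of rival types and every realization of their round-$t$ bids, case (i) or case (ii) of the preceding proof applies. Bidding safely from this node onward is therefore at least as good in Stage 3 as any continuation that lapses now. By (3), it is better by at least $\beta$ in Stage 4.

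He does not lapse, whatever his beliefs. Backward induction on $t$ completes the proof. ∎

**Proof of Theorem 2.** Apply Stages 0–2 to the protocol, with the proviso that $b$ cannot confirm at $\ell$ if $A_b(\ell)$ is empty.

Hold a sealed round if the auction is a trial or if anyone retracts. Buyers are not told why it is being held. Each names a type $w_b\in D_b$, and a buyer who confirmed must name a type in $A_b(\ell)$.

In a real auction, the outcome is $f(w)$ if a sealed round is held, and the outcome at $\ell$ otherwise.

In a trial, a buyer and a claim are drawn uniformly. The buyer receives the first option in (2) if the claim is true for $w_b$, and the second otherwise. If he retracted, he pays $\beta=1/(2|\mathcal K|)$. The others receive nothing and pay nothing.

A strategy specifies, at each leaf, a declaration and a type $w_b$ to be named if asked. The real outcome is $f(w)$ *whether or not the sealed round is held*. Indeed, if everyone confirms, then $w\in\prod_bA_b(\ell)$, and the outcome at $\ell$ is $f(w)$ by (1). Moreover, the rivals' planned reports at $\ell$ do not depend on $b$'s declaration.

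By strategy-proofness, naming $u_b$ therefore maximizes $b$'s real payoff at each leaf. If he is selected in a trial, it gives him $g$ before any fee.

Any $w_b\ne u_b$ satisfies a claim that is false for $u_b$. If $w_b(z)>u_b(z)$, take $(z,0,w_b(z))$. If $w_b(z)<u_b(z)$, take $(0,z,-w_b(z))$. A false report thus yields at most $g-2\beta$ when he is selected.

Every leaf a strategy can reach has positive probability in a trial. Hence a survivor of the first step always names $u_b$, and retracts exactly when $u_b\notin A_b(\ell)$.

Among these survivors the real outcome is $f(u)$, regardless of the bids. The selected buyer's trial payoff is $g$ if he followed his prescribed strategy and $g-\beta$ otherwise. The second step therefore leaves only the prescribed strategy, followed by confirmation and a truthful report.

Under these strategies a real auction uses at most $C+B$ bits. A trial uses at most $B(C+1+|\mathcal P|\lceil\log_2(H+1)\rceil)$ bits. Take $\varepsilon$ below the reciprocal of this number. ∎

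**Proof of Theorem 3.** We use two independent lookup problems, as do Rubinstein et al. (2021). With little communication, buyer 2 must be able to notice which entries of his valuation are being examined. He can then make one entry depend on whether the other is examined, and this destroys buyer 1's incentives.

*Valuations.* Write $m=4r$, $\Delta=100r$, and $\varepsilon=1/(1000r)$. Split the objects into two copies $M_1,M_2$ of $\{0,\dots,2r-1\}$.

Group the $r$-element subsets by their sum modulo $2r$, and let $S_1,\dots,S_N$ be a largest group (Graham and Sloane 1980). No two of these sets differ by a single exchange, and
$$N\ge\binom{2r}{r}\Big/(2r)\ge2^{m/2}/m^2.$$

For $x\in\{0,1\}^N$, set $\rho_x(S_i)=r-x_i$, and $\rho_x(S)=\min\{|S|,r\}$ for all other $S$. This is the rank function of a sparse paving matroid. Buyer 2's type $(x,y)$ values $S$ at
$$4\Delta\bigl[\rho_x(S\cap M_1)+\rho_y(S\cap M_2)\bigr].$$

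For indices $i,j$, let $E_i=M_1\setminus S_i$ and $F_j=M_2\setminus S_j$. For integers $0\le s,t\le3\Delta$, buyer 1's type $(s,t)$ values $S$ at
$$s|S\cap E_i|+t|S\cap F_j|.$$

Additive functions and multiples of matroid rank functions are gross substitutes, and all these values are at most $50m^2$.

Buyer 1 can take $r-1$ objects of $E_i$ at no cost to buyer 2. The last object costs buyer 2 exactly $4\Delta x_i$. The same applies to $F_j$. Thus, in every efficient assignment,
$$\text{buyer 1 misses }x_i\text{ objects of }E_i\text{ if }s>0,\text{ and }y_j\text{ objects of }F_j\text{ if }t>0.\tag{4}$$

Suppose, for a contradiction, that buyer 2's expected number of moves is at most $C<10^{-10}N$ at every profile.

*Posteriors.* Use behavior strategies, and draw $(x,y)$ uniformly. Let $P_a$ be the resulting law when buyer 1 has type $a$, and let $\omega$ be the terminal node.

Given $(x,y)$, the probability of a node is the probability of buyer 2's moves on its path, times a factor independent of $(x,y)$. The posterior on $(x,y)$ therefore changes only when he moves. By perfect recall he knows this posterior, and it does not depend on $a$.

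For given $i,j$, let $\mu=(\mu_1,\mu_2,\mu_3)$ be the posterior means of $(-1)^{x_i}$, $(-1)^{y_j}$, and their product. This is a martingale starting at zero. Each value of $(x_i,y_j)$ has posterior probability within $\|\mu\|_1/4$ of $1/4$.

Each move of buyer 2 changes $\mu_k$ with a conditional variance that he knows before moving. Let $Q_k$ be the running sum of these variances, including that of the current move. At the end of play, $\mathbb E Q_k=\mathbb E\mu_k^2$.

*Step 1: unneeded entries are seldom examined.* Type $(0,\Delta)$ depends on $j$ but not on $i$. Given the current node, a move of buyer 2 carries at most one bit about $(x,y)$, and other moves carry none. The chain rule for mutual information and independence of the coordinates give
$$\sum_iI(x_i;\omega,y)\le I(x;\omega\mid y)\le I(x,y;\omega)\le C.$$
By Pinsker's inequality,
$$\mathbb E\Bigl[\mathbb E\bigl((-1)^{x_i}\mid\omega,y\bigr)^2\Bigr]\le2I(x_i;\omega,y).$$
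By Jensen's inequality, the left side bounds the terminal values of both $\mathbb E\mu_1^2$ and $\mathbb E\mu_3^2$.

Apply the same argument to type $(\Delta,0)$ and average over $i,j$. We can fix a pair for which, at the end of play,
$$\mathbb E_{(0,\Delta)}[Q_1+Q_3]+\mathbb E_{(\Delta,0)}[Q_2+Q_3]\le8C/N.\tag{5}$$

*Step 2: buyer 2 has warning.* Set $\delta=10^{-7}$. The *alarm* sounds at his first information set where $Q_1+Q_3\ge\delta$ or $Q_2+Q_3\ge\delta$.

Stop $\mu$ just before that move, or at the end if there is no alarm. The variances of the completed moves sum to at most $2\delta$. The stopped value therefore satisfies $\mathbb E\|\mu\|_1^2\le6\delta$. Hence $\|\mu\|_1\le0.01$ with probability at least $0.994$.

Take $a=(3\Delta,3\Delta)$. By (4), a given outcome is efficient for at most one value of $(x_i,y_j)$. If play ends with $\|\mu\|_1\le0.01$, the conditional probability of inefficiency exceeds $1/2$. Such endings have probability at most $2\varepsilon\le0.002$.

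With probability at least $0.99$, then, the alarm sounds while $\|\mu\|_1\le0.01$. Let $G$ be the event that it does so with $Q_1+Q_3\ge\delta$. Exchanging the two blocks if necessary, we may assume the first inequality below. The second follows from (5) and Markov's inequality:
$$P_{(3\Delta,3\Delta)}(G)\ge0.49,\qquad P_{(0,\Delta)}(G)\le0.01.\tag{6}$$

*Step 3: a strategy for buyer 2.* He draws $(x,y)$ uniformly and plays as that type. If $G$ occurs, he redraws before moving. He takes $x_i$ from a fair coin, sets $y_j=1$, and draws the other coordinates from the current posterior conditional on these two values. He continues as the new type.

Let $P_a^*$ be the joint law of $\omega$ and his final type. Its density with respect to $P_a$ is 1 outside $G$. On $G$ it is at most $(1/2)/(0.99/4)<3$. The assignment is thus inefficient for the final type with probability at most $3\varepsilon$. With $\mu$ evaluated at the alarm,
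$$P_a^*(x_i=1)=\tfrac12+\tfrac12\mathbb E_a[1_G\,\mu_1],\qquad P_a^*(y_j=1)=\tfrac12+\tfrac12\mathbb E_a[1_G(1+\mu_2)].\tag{7}$$

Let $d(a)$ and $e(a)$ be the expected numbers of objects of $E_i$ and $F_j$ that buyer 1 misses against this strategy. By (4), each is within $3\varepsilon r=0.003$ of the corresponding probability in (7), provided the corresponding weight is positive.

Take $a=(3\Delta,3\Delta)$, $a'=(1,2\Delta)$, and $a''=(0,\Delta)$. From (6) and (7),
$$d(a)\ge0.492,\qquad d(a')\le0.508,\qquad e(a)\ge0.73,\qquad e(a'')\le0.52.\tag{8}$$

*Step 4: the contradiction.* Each of these types of buyer 1 plays a best reply to the strategy in Step 3. Add the inequalities saying that two types do not gain by imitating each other. Payments cancel, leaving
$$(s-s')(d-d')+(t-t')(e-e')\le0.$$
For $a$ and $a'$, this gives $e(a)-e(a')\le3\times0.016=0.048$. For $a'$ and $a''$, it gives $e(a')-e(a'')\le r/\Delta=0.01$. Therefore $e(a)\le0.578$, contradicting (8). ∎
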